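# Logarithmically many proximal mappings defeat acceleration of the farthest-candidate rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many parallel algorithms for variational inequalities over common fixed point sets evaluate $n$ mappings at an inertial point and keep only the candidate that moves farthest. We bound what any method can achieve with this information in a Hilbert space of large dimension. Let $Q$ be the initial distance to the common fixed point set divided by the required residual. For large $Q$ and $n\ge 4\log_2Q$ proximal mappings, every such method needs at least a constant times $Q^2/\log^3Q$ rounds in the worst case, even with randomization, unlimited memory and many trial points per round. The iteration without inertia needs $O(Q^2)$ rounds, whereas averaging the candidates and adding inertia needs $O(\sqrt n\,Q)$. For metric projections the exact rule can be accelerated, but we show that this acceleration is unstable. For any fixed $t,\delta\in(0,1)$, an adversarial choice among the sets whose distance is at least $t$ times the largest one forces order $Q^{2-\delta}$ rounds with $O(\log Q)$ sets.

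2020 *Mathematics Subject Classification.* 47J25, 65K10, 68Q17, 90C25.

*Key words and phrases.* Common fixed point, proximal mapping, inertial technique, remotest set control, oracle complexity.

## 1. Introduction

Throughout, $\mathbb H$ is a real separable Hilbert space, $P_C$ is the metric projection onto a nonempty closed convex set $C$, and $I=\{1,\dots,n\}$. For mappings $S_i:\mathbb H\to\mathbb H$, $i\in I$, we write
$$\Omega=\bigcap_{i\in I}\operatorname{Fix}(S_i),\qquad \rho(y)=\max_{i\in I}\|y-S_i(y)\|.$$
Our starting point is a problem of Yamada [18].

**Problem 1.** Given a strongly monotone and Lipschitz continuous $F:\mathbb H\to\mathbb H$, find $y^*\in\Omega$ with $\langle F(y^*),y-y^*\rangle\ge0$ for all $y\in\Omega$.

An approximate solution must at least be approximately feasible, which leads to a second problem.

**Problem 2.** Given $R,\varepsilon>0$ with $\operatorname{dist}(0,\Omega)\le R$, find $\hat y$ with $\rho(\hat y)\le\varepsilon$.

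We put $Q=R/\varepsilon$ and consider two cases.

1. *Common minimizer problem.* Each $S_i$ is the proximal mapping of a proper lower semicontinuous convex function.
2. *Convex feasibility problem.* Each $S_i$ is a metric projection.

Anh, Gibali and Truong [2] proved strong convergence of a parallel inertial algorithm for Problem 1. When all mappings share one relaxation parameter, as in their experiments, it reads
$$\begin{cases}w^k=x^k+\alpha_k(x^k-x^{k-1}),\\ i_k\in\operatorname{argmax}_{i\in I}\|w^k-S_i(w^k)\|,\\ u^k=(1-\gamma_k)w^k+\gamma_kS_{i_k}(w^k),\\ x^{k+1}=u^k-\zeta_k\lambda_kF(u^k).\end{cases}\tag{1.1}$$
We call the second line the *farthest-candidate rule*. For projections it is the classical remotest set control [1, 9, 13]; see [5, 6] for approximate and operator versions.

The inertial term is meant to speed up the iteration, and in both of our cases there is room for this. The rule without inertia solves Problem 2 in $O(Q^2)$ rounds. Nesterov's extrapolation [4, 16], applied to the average of the candidates, needs only $O(\sqrt n\,Q)$. It is natural to expect that some inertial rule gives a similar gain for the farthest candidate. An analogous question for coordinate descent is studied in [12].

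Recent work supports this expectation. Zhang and Sra [19] showed that bundle methods exploit unknown smooth pieces, and Lin and Zhang [11] accelerated their method. Their ideas solve the convex feasibility problem with $O(nQ)$ remotest projections. Known lower bounds do not stand in the way either. The Nemirovski–Yudin construction [15] needs about $Q^2$ half-spaces to force $Q^2$ rounds, and the finite-sum bounds of [17] are of accelerated order.

This paper shows that the expectation fails in two ways. Both results concern large $Q$ and spaces of sufficiently large or infinite dimension.

*First*, for $n\ge4\log_2Q$ proximal mappings, every method that sees only farthest candidates needs $cQ^2/\log^3Q$ rounds in the worst case (Theorem 3.8 and Corollary 3.9). This covers (1.1) with arbitrary adaptive parameters and any tie-breaking. If $n\ge Q^\delta$ for a fixed $\delta>0$, the complexity is exactly of order $Q^2$. The hard instances are linearly regular and have a unique common fixed point, and the method does not even halve its distance to that point. Hence the bounds also apply to Problem 1, for any fixed $F$. When $n$ is of order $\log Q$, the best use of farthest candidates is almost quadratically slower than the best use of candidates taken in cyclic order.

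*Second*, acceleration for projections does not survive an approximate choice of the remotest set. Fix $t,\delta\in(0,1)$, for instance $t=0.999$. There are $O(\log Q)$ sets and a rule that always returns an exact projection at distance at least $t\rho(y)$, for which $cQ^{2-\delta}$ rounds are needed (Theorem 3.6 and Corollary 3.7). Here the constants depend on $t$ and $\delta$. Inexact gradients are known to harm accelerated methods [7], but in this result only the choice of the index is inexact.

The proofs use two established devices: a maximum of affine functions with decreasing offsets [10, 14], and a random rotation [8, 14, 17]. The new ingredients are a labelled tree, which lets $n$ constraints release exponentially many directions one at a time, and a convex perturbation, which makes a prescribed candidate a farthest one.

Section 2 fixes the model of computation. Section 3 contains the construction and the lower bounds. Section 4 compares them with upper bounds for this rule and for other rules.

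## 2. Preliminaries

We recall some standard facts; see [3].

**Lemma 2.1.** *Let $f$ be proper, lower semicontinuous and convex with $\min f=0$. Put $S=\operatorname{prox}_f$ and $\varphi(y)=f(S(y))+\frac12\|y-S(y)\|^2$.*

(i) *$S$ is firmly nonexpansive, $\operatorname{Fix}(S)=\operatorname{argmin}f$, and $y-S(y)\in\partial f(S(y))$.*

(ii) *The Moreau envelope $\varphi$ is convex, and $\nabla\varphi=\mathrm{Id}-S$ is $1$-Lipschitz.*

(iii) *If $f=\lambda\operatorname{dist}(\cdot,C)$, then $\|y-S(y)\|=\min\{\lambda,\operatorname{dist}(y,C)\}$.*

We also use that the outward unit normals to the epigraph of a continuous convex function $h$ at $(a,h(a))$ are the vectors $(g,-1)/\sqrt{1+\|g\|^2}$ with $g\in\partial h(a)$.

We always normalize $S_i=\operatorname{prox}_{f_i}$ by $\min f_i=0$, and denote the envelope of $f_i$ by $\varphi_i$.

**Definition 2.2.**

(1) The *farthest-candidate oracle* returns at $y$ the triples $(i,S_i(y),\varphi_i(y))$ for all $i$ with $\|y-S_i(y)\|=\rho(y)$.

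(2) For $t\in(0,1]$, a *$t$-remote oracle* returns one such triple for an index $i=i(y)$ with $\|y-S_i(y)\|\ge t\rho(y)$. The Borel function $i(\cdot)$ is part of the instance.

(3) The mappings are *$\kappa$-regular* if $\operatorname{dist}(y,\Omega)\le\kappa\rho(y)$ for all $y\in\mathbb H$.

The oracle in (1) reveals more than (1.1) uses. In particular, a lower bound for it does not depend on how ties are broken.

**Definition 2.3.** A *method of width $J$* submits at most $J$ points to the oracle in each round and finally outputs a point $\hat y$. All these points are arbitrary Borel functions of a random seed and of the answers from earlier rounds.

We say that *$T$ rounds do not suffice* for a class of instances if for every $J$ there is a number $D$ with the following property. Whenever $\dim\mathbb H>D$, every method of width $J$ using at most $T$ rounds has an instance in the class with $\operatorname{dist}(0,\Omega)\le R$ on which
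$$\rho(\hat y)>\varepsilon\quad\text{and}\quad\operatorname{dist}(\hat y,\Omega)>R/2$$
hold with probability at least $9/10$.

In all our results, $D$ is polynomial in $J$ and $Q$.

## 3. Main results

The construction depends on integers $b\ge2$, $r\ge1$, $m\ge1$ and on a number $q\in(0,1]$. The other parameters are
$$\begin{cases}M=b+b^2+\dots+b^r+mb^r,\qquad R_0=\sqrt M,\\[2pt] \gamma=\dfrac{q^{r+1}}{r+1},\qquad\theta=\dfrac{\gamma}{2m},\qquad\eta=\dfrac{\theta}{20},\\[6pt] \alpha_i=q^i\Big(1-\dfrac i{r+1}\Big),\quad 0\le i\le r.\end{cases}\tag{3.1}$$
Note that $mb^r\le M\le3mb^r$ and $\eta\le1/80$. We identify $\mathbb H$ with $E\times\mathbb R$ and write $y=(x,s)$.

**Construction 3.1.**

*Step 1.* Take the complete $b$-ary tree of depth $r$, and attach $m$ leaves to each node of depth $r$. Number the root $0$ and the other nodes $1,\dots,M$ in depth-first preorder, so that every subtree is an interval of integers. Let $p(u)$ be the parent of $u$.

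*Step 2.* If $u$ has depth $i\in\{1,\dots,r\}$ and is the $c$-th child of its parent, give it the label $(i,c)$ and the offset $o_u=0$. Give all leaves one further common label, and give the $c$-th leaf of each parent the offset $o_u=(c-1)\theta$. There are $br+1$ labels.

*Step 3.* For $\xi\in\mathbb R^M$, with the convention $\xi_0=1$, put
$$\ell_u(\xi)=1-q+q\,\xi_{p(u)}-\xi_u-o_u,\qquad H_j(\xi)=\max\{\ell_u(\xi):u\text{ has label }j\}.$$

*Step 4.* Choose a *frame*, that is, orthonormal vectors $e_1,\dots,e_M\in E$. For $x\in E$ put $x_u=\langle x,e_u\rangle$, and regard $\ell_u$ and $H_j$ as functions of $x$ through these coordinates. Put
$$y^*=\Big(\sum_{u=1}^Me_u,\,0\Big),\qquad C_0=\{(x,0):\|x\|\le R_0,\ -\eta\le x_u\le1\text{ for }1\le u\le M\}.$$

Each $H_j$ is $\sqrt2$-Lipschitz on $E$. It is at most $1+\eta$ when $(x,0)\in C_0$, and it is nonpositive at $\sum_ue_u$. Also $y^*\in C_0$ and $\|y^*\|=R_0$.

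For $\xi\in\mathbb R^M$, let $v(\xi)$ be the least $v\in\{1,\dots,M+1\}$ such that $|\xi_u|\le3\eta$ for all $u\ge v$. The next lemma finds a violated constraint that discloses nothing beyond the coordinate $v(\xi)$.

**Lemma 3.2.** *Let $v=v(\xi)\le M$. There is a node $w\le v$, determined by $v$ and $\xi_1,\dots,\xi_{v-1}$, such that*
$$\ell_w(\xi)\ge1-q+\gamma/2\tag{3.2}$$
*and*
$$\ell_u(\xi)\le\ell_w(\xi)-14\eta\quad\text{for every }u>v\text{ with the same label as }w.\tag{3.3}$$

*Proof.* Follow the path from the root to $v$. Let $w$ be the first proper ancestor of $v$ whose coordinate is smaller than $\alpha_i$, where $i$ is its depth. If there is none, let $w=v$. Since $\xi_0=\alpha_0$, the node $w$ has some depth $i\ge1$, and $\xi_{p(w)}\ge\alpha_{i-1}$.

Suppose that $i\le r$. Then $\xi_w<\alpha_i$; for $w=v$ this follows from $3\eta<\gamma\le\alpha_i$. Hence
$$\ell_w(\xi)\ge1-q+q\alpha_{i-1}-\alpha_i\ge1-q+\gamma.$$
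If $w$ is a leaf, then $w=v$, and $q\alpha_r=\gamma$ gives
$$\ell_w(\xi)\ge1-q+\gamma-3\eta-(m-1)\theta\ge1-q+\gamma/2.$$
This proves (3.2).

Now let $u>v$ have the label of $w$. Suppose first that $p(u)\ne p(w)$. These parents have equal depth, so their subtrees are disjoint intervals. The subtree of $p(w)$ contains $v$ and that of $p(u)$ contains $u>v$. Therefore $p(u)>v$, and
$$\ell_u(\xi)\le1-q+6\eta\le\ell_w(\xi)-\theta+6\eta.$$
If $p(u)=p(w)$, then both nodes are leaves, $w=v$ and $o_u\ge o_w+\theta$. Again $\ell_u(\xi)\le\ell_w(\xi)-\theta+6\eta$. Since $\theta=20\eta$, (3.3) follows. $\square$

We denote the label of this node $w$ by $j(\xi)$.

Let $1\le v\le M$, and let $x^\perp$ be the component of $x$ orthogonal to $e_1,\dots,e_{v-1}$. We call $y=(x,s)$ *$v$-blind* if
$$|x_u|\le\frac{\eta}{2R_0}\|x^\perp\|\quad\text{for all }u\ge v.$$
If also $\|x\|\le2R_0$, then $|x_u|\le\eta$ for all $u\ge v$.

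**Lemma 3.3.** *If $y$ is $v$-blind, then $P_{C_0}(y)$ is determined by $y$ and $e_1,\dots,e_{v-1}$.*

*Proof.* Omit the coordinate constraints with $u\ge v$ from $C_0$, and let $(\bar x,0)$ be the projection of $y$ onto this larger set. The reflection of $E$ in $\operatorname{span}\{e_1,\dots,e_{v-1},x\}$ preserves that set and fixes $y$. So $\bar x^\perp$ is a multiple of $x^\perp$. Since $\|\bar x\|\le R_0$, we get $|\bar x_u|\le\eta/2$ for $u\ge v$. Thus $(\bar x,0)$ lies in $C_0$ and equals $P_{C_0}(y)$. $\square$

For each frame we shall build an instance satisfying the following condition, with some $\varepsilon_0>0$.

**Condition 3.4.**

(a) $y^*\in\Omega\subset C_0$, and every $(x,0)\in\Omega$ has $x_u\ge9/10$ for all $u$.

(b) $\rho(y)>\varepsilon_0$ whenever $y$ is $v$-blind for some $v\le M$.

(c) If two frames share $e_1,\dots,e_v$ and $y$ is $v$-blind for both, then the two instances give the same answer at $y$.

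In both constructions, rotating the frame rotates the instance. The answers are therefore jointly Borel in the point and the frame.

**Lemma 3.5.** *Assume Condition 3.4 and $R_0/\varepsilon_0\le Q$. Then $M/2$ rounds do not suffice for these instances, dilated by the factor $R/R_0$.*

*Proof.* The dilation replaces $R_0$ by $R$ and $\varepsilon_0$ by a number at least $\varepsilon$, so we may work before dilating. Put $D=M+\lceil40JM^3/\eta^2\rceil$, and draw the frame uniformly from a fixed $D$-dimensional subspace of $E$. Consider a method with $T\le M/2$ rounds, and regard its output as a query of round $T+1$.

We first run a simulation. To answer $y=(x,s)$ in round $v$, complete $e_1,\dots,e_v$ to a frame by vectors orthogonal to $x$, using a fixed Gram–Schmidt procedure. Give the answer of the instance belonging to that frame. By (c), this is the true answer whenever $y$ is $v$-blind for the true frame.

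In the simulation, the queries of round $v$ depend only on the seed and on $e_1,\dots,e_{v-1}$. Given these data, each $e_u$ with $u\ge v$ is uniform on the unit sphere of a subspace of dimension at least $D-M$, orthogonal to $e_1,\dots,e_{v-1}$. Hence
$$\mathbb E\,x_u^2\le\frac{\|x^\perp\|^2}{D-M}.$$
There are at most $JM$ queries. By Chebyshev's inequality, the probability that some query of some round $v$ is not $v$-blind is at most
$$JM\cdot M\cdot\frac{4M}{\eta^2(D-M)}\le\frac1{10}.$$
Outside this event, the real and simulated runs coincide by induction on the round. Averaging over frames, we find one frame for which the output $\hat y=(\hat x,\hat s)$ is $(T+1)$-blind with probability at least $9/10$.

Such an output has $\rho(\hat y)>\varepsilon_0$ by (b). If $\|\hat x\|>2R_0$, then $\operatorname{dist}(\hat y,\Omega)>R_0$. Otherwise at least $M/2$ coordinates of $\hat x$ are at most $\eta$, and (a) gives
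$$\operatorname{dist}(\hat y,\Omega)\ge(0.9-\eta)\sqrt{M/2}>R_0/2.\qquad\square$$

Dilations preserve the classes of projections and of proximal mappings. We may also increase $n$ by adding identity mappings. We treat projections first, since this case is simpler.

**Theorem 3.6.** *Let $t\in(0,1)$ and $q=(1-t)/13$. Let $b\ge2$ and $r\ge1$ be integers such that*
$$n\ge br+2,\qquad Q\ge A:=62\,q^{-5/2}r^{1/2}(b/q)^{r/2}.$$
*Then $b^rQ/(4A)$ rounds do not suffice for $n$ metric projections with $t$-remote oracles.*

*Proof.* Take $m=\lfloor Q/A\rfloor$, $\beta=q^2\sqrt\eta$ and $\varepsilon_0=\beta/4$. By (3.1),
$$R_0^2/\varepsilon_0^2\le3840\,m^2q^{-5}r(b/q)^r\le Q^2,\qquad M/2\ge b^rQ/(4A).$$
So it is enough to satisfy Condition 3.4. We use $C_0$ and, for each label $j$, the set
$$C_j=\{(x,s):s\ge\beta H_j(x)\}.$$
All these sets contain $y^*$. On $\Omega$ we have $0\le1-x_u\le q(1-x_{p(u)})+o_u$. Hence $x_u=1$ at internal nodes and $x_u\ge1-\gamma/2$ at leaves, which gives (a).

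Write $d_i=\operatorname{dist}(y,C_i)$. Every point of $C_0$ is within $\beta(1+\eta)$ of every $C_i$, so
$$d_i\le d_0+2\beta.\tag{3.4}$$
We define the oracle in two cases.

*Case 1: $d_0\ge\beta/q$.* Return the index of $C_0$. By (3.4), $\rho(y)\le(1+2q)d_0\le d_0/t$, so this choice is allowed. Clearly $\rho(y)>\varepsilon_0$.

*Case 2: $d_0<\beta/q$.* Let $\xi$ be the coordinate vector of $x$. If $v(\xi)=M+1$, return the remotest set of least index. Otherwise let $j=j(\xi)$ and return the more distant of $C_0$ and $C_j$, preferring $C_0$ in a tie.

To check the latter choice, put $\Delta=\max\{d_0,d_j\}$. The set $C_j$ lies in the half-space $\{s\ge\beta\ell_w(x)\}$, so (3.2) gives
$$\beta(1-q)-s\le\sqrt{1+2\beta^2}\,d_j\le(1+q)\Delta.$$
Since $s\le d_0\le\Delta$, we obtain $\beta\le3\Delta$, and thus $\rho(y)>\varepsilon_0$. Next, $d_0<q$ implies $H_i(x)\le1+3q$ for every label $i$. Therefore
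$$d_i\le\max\{0,\beta(1+3q)-s\}\le(1+q)\Delta+4q\beta\le(1+13q)\Delta\le\Delta/t.$$
So the oracle is $t$-remote.

Now let $y$ be $v$-blind. By Lemma 3.3, the vectors $e_1,\dots,e_{v-1}$ determine $P_{C_0}(y)$ and hence which case occurs. This settles (b) and (c) in Case 1.

In Case 2 we have $\|x\|\le2R_0$, so $v(\xi)\le v\le M$ and (b) holds. Moreover, $j=j(\xi)$ is determined by $x_1,\dots,x_{v-1}$. By (3.3), the functions $\ell_u$ with $u>v$ can be omitted from $H_j$ on the open ball $\|x'-x\|<\eta$. By the form of the normals and by (3.4), the projection onto $C_j$ changes $x$ by at most
$$\sqrt2\,\beta d_j\le2\beta^2/q<\eta.$$
Thus $P_{C_j}(y)$ is a locally nearest point of the convex set defined without those functions, and so it is the projection onto that set. It is therefore determined by $y$ and $e_1,\dots,e_v$. This proves (c). $\square$

**Corollary 3.7.** *For $t,\delta\in(0,1)$ there are $c,C>0$, depending only on $t$ and $\delta$, with the following property. If $Q\ge C$ and $n\ge C\log Q$, then $cQ^{2-\delta}$ rounds do not suffice for $n$ metric projections with $t$-remote oracles.*

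*Proof.* Fix $b$ so large that $(2b/q)^{1-\delta/2}\le b$. Let $r$ be the largest integer with $62q^{-5/2}(2b/q)^{r/2}\le Q$. For large $Q$ we have $r\ge1$, $br+2=O(\log Q)$ and $A\le Q$. So $b^r/4$ rounds do not suffice. Maximality of $r$ gives $Q^2=O((2b/q)^r)$, whence $Q^{2-\delta}=O(b^r)$. $\square$

We turn to the exact rule, where the oracle has no freedom. We use proximal mappings whose displacements are capped at $\varepsilon_0$, and we raise the cap slightly wherever Lemma 3.2 selects the label. A small amount of curvature keeps this change local while preserving convexity.

**Theorem 3.8.** *Let $b\ge2$ and $r\ge1$ be integers such that*
$$n\ge br+3,\qquad Q\ge2500\,b^{r/2}r^{3/2}.$$
*Then $10^{-4}b^{r/2}r^{-3/2}Q$ rounds do not suffice for $n$ proximal mappings with the farthest-candidate oracle. This remains true for mappings that are $4Q$-regular and have a unique common fixed point.*

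*Proof.* Take $q=1$ and $m=\lfloor Q/(2500\,b^{r/2}r^{3/2})\rfloor$, and put
$$\beta=\frac{\sqrt\eta}4,\qquad\varepsilon_0=\frac{\beta\gamma}{20},\qquad\mu=\frac{\gamma}{100M},\qquad\tau=\frac{\mu\eta^2}{16},\qquad\lambda=\frac{\varepsilon_0}{4R_0}.$$
Then $\beta<0.03$ and $\varepsilon_0\le\beta/40$. Also
$$R_0^2/\varepsilon_0^2=256000\,Mm(r+1)^3\le(2500m)^2b^rr^3\le Q^2,$$
and $M/2\ge10^{-4}b^{r/2}r^{-3/2}Q$. By Lemma 3.5, it is again enough to satisfy Condition 3.4.

*The mappings.* For each label $j$, put
$$\Phi_j(x)=H_j(x)+\mu(\|x\|^2-M),\qquad C_j=\{(x,s):s\ge\beta\Phi_j(x)\}.$$
Write $d_j=\operatorname{dist}(\cdot,C_j)$, also for $j=0$. For $\|a\|\le3R_0$ and $g\in\partial\Phi_j(a)$ we have $\|g\|\le2$, and we define
$$\psi_{a,g}(x,s)=\frac{\beta\Phi_j(a)+\beta\langle g,x-a\rangle-s}{\sqrt{1+\beta^2\|g\|^2}}.$$
This affine function has a unit gradient and is nonpositive on $C_j$. Hence $\psi_{a,g}\le d_j$.

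Let $G_j$ be the set of all $a\in E$ for which some $\xi\in\mathbb R^M$ satisfies
$$\max_u|a_u-\xi_u|\le\eta,\qquad v(\xi)\le M,\qquad j(\xi)=j.$$
Let $\omega_j=1+\tau$ on $G_j$ and $\omega_j=1$ elsewhere, and set
$$f_j=\varepsilon_0\max\Big\{0,\ \sup_{\|a\|\le3R_0,\ g\in\partial\Phi_j(a)}\omega_j(a)\,\psi_{a,g}\Big\}.\tag{3.5}$$
The function $f_j$ is convex and $2\varepsilon_0$-Lipschitz. As a function of $x$ alone, it is $4\beta\varepsilon_0$-Lipschitz. It attains its minimum $0$ at $y^*\in C_j$.

The instance consists of the $br+3$ mappings
$$S_j=\operatorname{prox}_{f_j},\qquad S_0=P_{C_0},\qquad S_*(y)=y-\lambda(y-y^*).$$
The last one is the proximal mapping of $\frac{\lambda}{2(1-\lambda)}\|\cdot-y^*\|^2$. It ensures that $\Omega=\{y^*\}$ and that $\|y-y^*\|\le\rho(y)/\lambda\le4Q\rho(y)$. In particular, (a) holds. Since $C_0$ has diameter at most $2R_0$,
$$\|y-S_*(y)\|\le\lambda\big(d_0(y)+2R_0\big)\le d_0(y)/8+\varepsilon_0/2.\tag{3.6}$$

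Let $y=(x,s)$ be $v$-blind for two frames sharing $e_1,\dots,e_v$. By Lemma 3.3, $S_0(y)$ and $d_0(y)$ are the same for both. We distinguish two cases.

*Case 1: $d_0(y)>2\varepsilon_0$.* Each $S_j$ moves $y$ by at most $2\varepsilon_0$. Together with (3.6), this shows that $S_0(y)$ is the only farthest candidate. So (b) and (c) hold.

*Case 2: $d_0(y)\le2\varepsilon_0$.* Now $|s|\le2\varepsilon_0$ and $|x_u|\le\eta$ for $u\ge v$. Put
$$B=\{a\in E:\|a-x\|\le\eta\},\qquad U=\{(x',s'):\|x'-x\|<\eta/4,\ |s'-s|<3\varepsilon_0\}.$$
Every $a\in B$ has $\|a\|\le3R_0$. By Lemma 2.1(i) and the two Lipschitz bounds, every $S_j(y)$ lies in the open convex set $U$. Consequently $S_j(y)$ and $\varphi_j(y)$ are determined by the restriction of $f_j$ to $U$.

We claim that on $U$,
$$d_j=\max\Big\{0,\sup_{a\in B,\ g\in\partial\Phi_j(a)}\psi_{a,g}\Big\},\qquad f_j=\varepsilon_0\max\Big\{0,\sup_{a\in B,\ g\in\partial\Phi_j(a)}\omega_j(a)\psi_{a,g}\Big\}.\tag{3.7}$$
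Let $y'=(x',s')\in U$. The point $(x',0)$ is within $2\varepsilon_0+\eta/4$ of $C_0$, so $\Phi_j(x')\le1.1$. Hence
$$d_j(y')\le1.1\beta+5\varepsilon_0\le2\beta.$$
Let $y''=(x'',s'')=P_{C_j}(y')$. Then $\|x''\|\le3R_0$, and the form of the normals gives
$$\|x''-x'\|\le2\beta\,d_j(y')\le4\beta^2=\eta/4.$$
Thus $\|x''-x\|<\eta/2$. If $y'\notin C_j$, then $\psi_{x'',g}(y')=d_j(y')$ for some $g\in\partial\Phi_j(x'')$. This proves the first formula in (3.7).

Next let $a\notin B$ with $\|a\|\le3R_0$, so that $\|a-x''\|\ge\eta/2$. Since $s''\ge\beta\Phi_j(x'')$, strong convexity of $\Phi_j$ yields
$$\psi_{a,g}(y'')\le-\tfrac12\beta\mu\|a-x''\|^2\le-2\beta\tau.$$
Therefore $\psi_{a,g}(y')\le d_j(y')-2\beta\tau\le(1-\tau)d_j(y')$, and so $\omega_j(a)\psi_{a,g}(y')\le d_j(y')$. By the first formula, these terms can be dropped from (3.5). This proves the claim.

Every $a\in B$ has $|a_u|\le2\eta$ for $u\ge v$. So every $\xi$ with $\max_u|a_u-\xi_u|\le\eta$ has $v(\xi)\le v$, and $j(\xi)$ depends only on $\xi_1,\dots,\xi_{v-1}$. It follows that $G_j\cap B$ is the same set for both frames. There are two possibilities for each label $j$.

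- Suppose that $G_j\cap B=\emptyset$. Then $f_j=\varepsilon_0d_j$ on $U$ by (3.7). Hence $\|y-S_j(y)\|\le\varepsilon_0$ for both frames.

- Suppose that $G_j\cap B\ne\emptyset$. For either frame there is a $\xi$ with $j(\xi)=j$ and $v(\xi)\le v$ such that $\max_u|a_u-\xi_u|\le3\eta$ for every $a\in B$. Passing from $\xi$ to $a$ changes each $\ell_u$ by at most $6\eta$. By (3.3), $\ell_u\le\ell_w-2\eta$ on $B$ for all $u>v$ with label $j$. So on a neighbourhood of $B$, the function $\Phi_j$ involves only $e_1,\dots,e_v$. By (3.7), the two frames give the same $f_j$ on $U$, and hence the same $S_j(y)$ and $\varphi_j(y)$.

Finally, let $\xi$ be the coordinate vector of $x$ itself, and let $j=j(\xi)$. Then $B\subset G_j$, so $f_j=(1+\tau)\varepsilon_0d_j$ on $U$. Since $S_j(y)\in U$, it is also the proximal point of $(1+\tau)\varepsilon_0d_j$ at $y$. By (3.2), $\Phi_j(x)\ge0.49\gamma$. Thus for $g\in\partial\Phi_j(x)$,
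$$d_j(y)\ge\psi_{x,g}(y)\ge\tfrac12(0.49\,\beta\gamma-2\varepsilon_0)>2\varepsilon_0.$$
Lemma 2.1(iii) now gives $\|y-S_j(y)\|=(1+\tau)\varepsilon_0>\varepsilon_0$, which proves (b).

In particular, no label with $G_j\cap B=\emptyset$ gives a farthest candidate. Neither does $S_*$, by (3.6). All remaining candidates and their envelope values agree for the two frames. This proves (c). $\square$

**Corollary 3.9.** *Consider $n$ proximal mappings that are $4Q$-regular and have a unique common fixed point, with the farthest-candidate oracle. Let $c>0$ denote a suitable absolute constant.*

(a) *If $Q\ge4000$ and $n\ge4\log_2Q$, then $cQ^2/\log^3Q$ rounds do not suffice.*

(b) *For each $\delta\in(0,1)$ there is $c_\delta>0$ such that $c_\delta Q^2$ rounds do not suffice if $Q$ is large enough and $n\ge Q^\delta$.*

(c) *For fixed $n\ge5$ and all sufficiently large $Q$, $c\,2^{n/4}n^{-3/2}Q$ rounds do not suffice.*

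*Proof.* For (a), take $b=2$ and the largest $r$ with $2500\cdot2^{r/2}r^{3/2}\le Q$. Then $2r+3\le4\log_2Q$ and $Q<10^4\,2^{r/2}r^{3/2}$. So the bound of Theorem 3.8 is at least $10^{-8}Q^2/r^3$.

For (b), take $r=\lceil4/\delta\rceil$ and the largest $b$ with $2500\,b^{r/2}r^{3/2}\le Q$. Then $b\le Q^{\delta/2}$, so $b\ge2$ and $br+3\le n$ for large $Q$. Maximality gives $Q<2500(2b)^{r/2}r^{3/2}$, and the claim follows.

For (c), take $b=2$ and $r=\lfloor(n-3)/2\rfloor$. $\square$

## 4. Comparison with other selection rules

We now show that the lower bounds are nearly sharp and that the selection rule is their cause. The arguments of this section are known and are included for comparison. Part (i) below is the usual Fejér estimate, and part (ii) is Nesterov's method. Part (iii) is a short version of the ideas in [11, 19].

**Proposition 4.1.** *Let $S_1,\dots,S_n$ be proximal mappings. Problem 2 can be solved by a deterministic method of width one*

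(i) *in $\lceil Q^2/t^2\rceil$ rounds with any $t$-remote oracle, where $t\in(0,1]$;*

(ii) *in $\lceil2\sqrt n\,Q\rceil$ rounds if the oracle returns $\frac1n\sum_iS_i(y)$;*

(iii) *in $(n+1)\lceil2Q\rceil$ rounds if the oracle returns $(i,S_i(y),\varphi_i(y))$ for an index maximizing $\varphi_i(y)$.*

*Proof.* Let $y^*=P_\Omega(0)$ and $x^0=0$.

(i) Iterate $x^{k+1}=S_{i(x^k)}(x^k)$. Firm nonexpansiveness gives
$$\|x^{k+1}-y^*\|^2\le\|x^k-y^*\|^2-\|x^{k+1}-x^k\|^2.\tag{4.1}$$
The shortest of the first $T$ steps has length at most $R/\sqrt T$. Its starting point has residual at most $R/(t\sqrt T)$.

(ii) The oracle gives the $1$-Lipschitz gradient of the convex function $\bar\varphi=\frac1n\sum_i\varphi_i$, whose minimum is $0$. The accelerated gradient method satisfies $\bar\varphi(x^k)\le2R^2/(k+1)^2$ by [4, Theorem 4.4]. Now use $\rho^2\le2n\bar\varphi$.

(iii) Put $\varphi=\max_i\varphi_i$ and $z^0=0$. At stage $k\ge1$, set $\theta_k=2/(k+1)$ and $z_0=z^{k-1}$. For $l=0,\dots,n$, query
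$$y_l=(1-\theta_k)x^{k-1}+\theta_kz_l,$$
let $L_l$ be the linearization at $y_l$ of the returned envelope, and let $z_{l+1}$ be the projection of $z_0$ onto $\{L_0\le0,\dots,L_l\le0\}$. These sets are nested and contain $y^*$. Let $x^k$ be the query with the least value of $\varphi$, and put $z^k=z_n$.

Two queries $l<l'$ return the same index. Since $L_l(z_{l'})\le0$ and $L_l\le\varphi$,
$$\varphi(x^k)\le L_l(y_{l'})+\tfrac12\|y_{l'}-y_l\|^2\le(1-\theta_k)\varphi(x^{k-1})+\tfrac12\theta_k^2\|z_{l'}-z_l\|^2.$$
The properties of projections give
$$\|z_{l'}-z_l\|^2\le\|z_{l'}-z_0\|^2\le\|z_n-z_0\|^2\le\|z^{k-1}-y^*\|^2-\|z^k-y^*\|^2.$$
Multiplying the previous estimate by $k(k+1)/2$ and summing, we get $\frac{k(k+1)}2\varphi(x^k)\le R^2$. Hence $\rho(x^k)\le\sqrt{2\varphi(x^k)}\le2R/k$. $\square$

For projections, $\varphi_i=\frac12\operatorname{dist}(\cdot,C_i)^2$, so the rule in (iii) is the exact farthest-candidate rule. Table 1 collects the bounds.

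| Mappings | Information per round | Upper bound | Lower bound proved here |
|---|---|---|---|
| proximal | average of the candidates | $\sqrt n\,Q$ | |
| proximal | one candidate, in cyclic order | $n^{3/2}Q$ | |
| proximal | candidate with the largest envelope | $nQ$ | |
| proximal | farthest candidates | $Q^2$ | $Q^2/\log^3Q$, if $n\ge4\log_2Q$ |
| projections | farthest candidate | $nQ$ | |
| projections | $t$-remote candidate, $t<1$ fixed | $Q^2$ | $Q^{2-\delta}$, if $n\ge C(t,\delta)\log Q$ |

Table 1. Worst-case numbers of rounds for large $Q$ and large dimension, up to constants.

**Consequence for Problem 1.** Suppose that the proximal mappings are $\kappa$-regular and $\Omega=\{y^*\}$, so that $y^*$ solves Problem 1 for every $F$. By (4.1), the farthest-candidate iteration without inertia halves the distance to $y^*$ in $O(\kappa^2)$ rounds. By Proposition 4.1(ii), averaging with inertia does so in $O(\sqrt n\,\kappa)$ rounds. For large $\kappa$ and $n\ge4\log_2\kappa$, Corollary 3.9(a) with $Q=\kappa/4$ shows that every method using farthest candidates needs $c\kappa^2/\log^3\kappa$ rounds in high dimension. Thus inertia in (1.1) can gain at most a polylogarithmic factor in the worst case.

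**Limits of the results.** For fixed $n$, Corollary 3.9(c) shows that the constant in any $O(Q)$ bound must be exponential in $n$. It does not decide whether such a bound exists. The algorithm of [2] also allows relaxation parameters that depend on $i$ and thereby steer the selection, and Theorem 3.8 does not cover that weighted rule. Finally, our instances use different convex functions for different indices. They give no lower bound for the image recovery model of [2], in which all mappings come from one objective.
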